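# Learning to Sample from Arbitrary Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning hidden Markov models (HMMs) from independent samples, with no assumption of rank, separation, mixing or stationarity. We show that every HMM of length $n$ can be learned within transportation distance $\epsilon n$. For fixed $\epsilon$, a fixed alphabet and a fixed number of states, this takes polynomial time and $O(\log n)$ samples. For polynomially many states it takes quasi-polynomial time, and it is enough that the past and the future share polylogarithmic mutual information. Under a standard cryptographic assumption, no algorithm is polynomial in all the parameters at once.

## 1 Introduction

Hidden Markov models are the basic description of a sequence that is driven by an unobserved state. Whether they can be learned from samples without assumptions on their parameters is one of the oldest questions in distribution learning [KMR+94].

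In its strongest form the task is believed to be intractable. Two states per position suffice to generate a noisy parity. Hence learning a model that is accurate in total variation is as hard as learning parity with noise [KMR+94, MR05], for which the best known running time is $2^{O(n/\log n)}$ [BKW03].

Positive results avoid this obstacle in one of three ways. Some restrict the model, requiring distinguishable states [RST98] or well-conditioned matrices [MR05, HKZ12]. Others let the learner query conditional distributions [KKMZ23], and with such queries all HMMs are learnable [LM25]. Finally, Sharan, Kakade, Liang and Valiant [SKLV18] keep both arbitrary models and ordinary samples, but weaken the goal. They show that the last $O(\epsilon^{-2}\log k)$ symbols of a $k$-state HMM predict the next one within $\epsilon$, on average over positions.

This last result is the closest to ours, but it does not control the distribution of the whole sequence. For example, draw a fair bit and output $\sqrt n$ constant blocks of length $\sqrt n$, each of which equals that bit with probability $0.9$, independently. This is an HMM with four states, and its fraction of ones is close to $0.1$ or $0.9$. If we generate a sequence from the optimal predictor with any window of length at most $\sqrt n$, the fraction of ones is close to $1/2$. Thus it has remained open whether an arbitrary HMM can be learned efficiently, from samples, in a sense that preserves its long-range behavior.

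### 1.1 Our Contributions

We answer this question in the *learning to sample* model of Moitra, Mossel and Sandon [MMS21]. They consider Ising models with hidden vertices, which can also encode noisy parities. Their idea is to leave the hidden variables unlearned. They estimate conditional distributions among a few visible variables, use these to drive a sampler, and bound the error in earthmover distance by a coupling. In this distance a long parity costs almost nothing, since it can be repaired by changing one symbol. On the other hand, the distribution of every Lipschitz statistic, such as the fraction of ones, has to be right.

The coupling in [MMS21] needs high temperature, which makes Glauber dynamics contract. An HMM can have deterministic transitions and correlations at every scale. We show that the required weak dependence can always be created by conditioning on a small amount of information that is computed from the visible symbols. We do this in two ways.

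1. In general, we split the distribution of each block into a few components on which Glauber dynamics has no slow modes. We replace the block by the name of its component and recurse.
2. When there are few states, it is enough to condition on a bounded number of the symbols themselves, in a hierarchy of bounded depth. We find the hierarchy by comparing small sets with small sets, as in [BMS08, MMS21].

Earthmover distance is the finite version of Ornstein's $\bar d$ distance. Ornstein and Weiss [OW90] proved that a fixed stationary process of Bernoulli type can be estimated consistently in $\bar d$. Rates are known under further assumptions on the conditional probabilities [CT10]. We know of no earlier subexponential-time guarantee in this distance that holds for all HMMs.

### 1.2 Terminology

Throughout, $\Sigma$ is a finite alphabet, $n,k,|\Sigma|\ge2$ and $0<\epsilon<1$. For $S\subseteq[n]$ we write $X_S$ for the coordinates in $S$ and $X_{-S}$ for the others. The interval $(a,b]$ is $\{a+1,\dots,b\}$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

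**Definition 1.** An *HMM with $k$ states* is the distribution of $X\in\Sigma^n$ generated as follows. Draw $Z_0\in[k]$. For $i=1,\dots,n$, draw $(X_i,Z_i)\in\Sigma\times[k]$ from a distribution that depends only on $i$ and $Z_{i-1}$.

The transitions are arbitrary and may change with the position. Note that $X_{(a,b]}$ is independent of the other symbols given $(Z_a,Z_b)$.

**Definition 2.** A distribution on $\Sigma^n$ has *memory at most $\kappa$* if $I(X_{\le i};X_{>i})\le\kappa$ for every $i$.

An HMM with $k$ states has memory at most $\ln k$.

**Definition 3.** The *earthmover distance* $W(P,Q)$ is the minimum expected Hamming distance over all couplings of $P$ and $Q$. An algorithm *learns to sample* from a class with error $\epsilon n$ if, given independent samples from any $P$ in the class, it outputs a sampler whose distribution $Q$ satisfies $\mathbb E\,W(P,Q)\le\epsilon n$. The running time includes the time to run the sampler once.

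Here $Q$ is the distribution of the sampler after the training data has been fixed, so returning a training sample does not work.

We use two elementary facts.

- **(F1)** If two joint distributions of $(A,A')$ are within total variation distance $\tau$, then their conditional distributions of $A'$ given $A$ are within $2\tau$ on average, under either one.
- **(F2)** For distributions $p,p'$ on $N$ points, $|H(p)-H(p')|\le\sqrt{N\|p-p'\|_1}$. This follows from $|x\ln x-y\ln y|\le\sqrt{|x-y|}$ on $[0,1]$ and Cauchy–Schwarz.

### 1.3 Main Results

Our first result applies to the very class for which learning in total variation is as hard as noisy parity.

**Theorem 4.** There is an algorithm that learns to sample from HMMs with $k$ states with error $\epsilon n$, using $|\Sigma|^{C}\log n$ samples and time $(n|\Sigma|)^{C}$, where $C=(k/\epsilon)^{O(k)}$.

Our second result allows many states. Its only hypothesis is the one used for prediction in [SKLV18].

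**Theorem 5.** For $\kappa\ge1$, there is an algorithm that learns to sample from distributions of memory at most $\kappa$ with error $\epsilon n$, in time
$$\exp\Big(O\big((\kappa\log n/\epsilon)^5\log|\Sigma|\big)\Big).$$
In particular, HMMs with $\mathrm{poly}(n)$ states and symbols can be learned with error $n/\mathrm{polylog}(n)$ in quasi-polynomial time.

**Remark 6.** Theorem 5 also covers the low-rank models of [LM25]. Suppose that the matrix $P(x,y)$ of pasts against futures has rank at most $k$. The matrix $P(x,y)/\sqrt{P(x)P(y)}$ has singular values at most $1$, so Jensen's inequality bounds the mutual information by $\ln\sum_{x,y}P(x,y)^2/(P(x)P(y))\le\ln k$.

Finally, Theorem 19 rules out a running time of $f(\epsilon)\,\mathrm{poly}(n,k)$, assuming that local pseudorandom generators exist. We do not determine whether $(nk)^{f(\epsilon)}$ is possible.

## 2 Glauber Dynamics without a Temperature Assumption

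In this section we show that a distribution with limited dependence is a mixture of a few distributions that behave as if they were at high temperature.

Fix an integer $B\ge2$ and an alphabet $U$ with $|U|\ge2$. Let $N=|U|^B$ and $\eta_0=e^{-B}/4$. All distributions in this section are on $U^b$ for some $b\le B$, and are given as tables. For $u\sim\nu$, the Dirichlet form of Glauber dynamics and the *dual total correlation* are
$$\mathcal E_\nu(g)=\sum_i\mathbb E\,\mathrm{Var}(g(u)\mid u_{-i}),\qquad \mathrm{DTC}(\nu)=H(u)-\sum_iH(u_i\mid u_{-i}).$$
By the chain rule,
$$0\le \mathrm{DTC}(\nu)=\sum_iI(u_i;u_{>i}\mid u_{<i})\le\sum_iI(u_{\le i};u_{>i}).\tag{1}$$

**Definition 7.** Let $q_\nu(g)=\mathrm{Var}_\nu(g)-4\mathcal E_\nu(g)$. We call $\nu$ *mixing* if $q_\nu(g)\le\eta_0\|g\|_\infty^2$ for every $g$.

This is a Poincaré inequality with a small additive error. In time polynomial in the size of the table and $N$, we can either certify that $\nu$ is mixing or find a function $g$ with
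$$\|g\|_\infty\le\tfrac12,\qquad q_\nu(g)\ge\frac{\eta_0}{16N}.\tag{2}$$
To do so, approximate the top eigenvalue of the quadratic form $q_\nu$ in the standard basis. If it is at most $\eta_0/N$, then $\nu$ is mixing, because $\|g\|_2^2\le N\|g\|_\infty^2$. If it is at least $\eta_0/(2N)$, then half of a unit eigenvector, rounded to $O(\log N)$ bits, satisfies (2).

> **Algorithm 1: Component$(\mu)$**
>
> 1. Set $\nu=\mu$.
> 2. If $\nu$ is certified to be mixing, return it. Otherwise find $g$ satisfying (2).
> 3. Draw $Y\in\{-1,1\}$ with mean $\mathbb E_\nu g$. Replace $\nu$ by the distribution proportional to $\nu(u)(1+Yg(u))$, and go to step 2.

**Theorem 8.** Algorithm 1 makes at most $32N\ln N/\eta_0$ updates in expectation. Its output $\nu$ is mixing, and
$$\mathbb E\,\nu=\mu,\qquad \mathbb E\,\mathrm{KL}(\nu\|\mu)\le\tfrac32\,\mathrm{DTC}(\mu).$$

The idea of paying for each split with a decrease in dual total correlation is due to Austin [Aus18], who used it in his proof of the weak Pinsker conjecture. Theorem 8 is a spectral version of his decomposition, which is what makes it computable. The updates are in the style of stochastic localization [Eld13].

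*Proof.* An update replaces $\nu$ by the posterior distribution of $u\sim\nu$ after observing a sign $Y$ with $\mathbb E[Y\mid u]=g(u)$. Thus $\nu$ is a martingale.

A sign with mean $x$ has entropy $\ln2-\psi(x)$, where $\psi''(x)=1/(1-x^2)\in[1,4/3]$ for $|x|\le1/2$. Therefore
$$\Delta:=I(Y;u)=\mathbb E\psi(g)-\psi(\mathbb Eg)\ge\tfrac12\mathrm{Var}_\nu(g)\ge\frac{\eta_0}{32N}.$$
Applying the upper bound on $\psi''$ conditionally on $u_{-i}$, and using $q_\nu(g)\ge0$, we get
$$\sum_iI(Y;u_i\mid u_{-i})\le\tfrac23\,\mathcal E_\nu(g)\le\tfrac16\mathrm{Var}_\nu(g)\le\Delta/3.$$
In expectation the update decreases $H(\nu)$ by $\Delta$. It decreases $\mathrm{DTC}(\nu)$ by $\Delta-\sum_iI(Y;u_i\mid u_{-i})\ge2\Delta/3$.

Since $H(\mu)\le\ln N$, the first decrease bounds the expected number of updates. The two together show that $H(\nu)-\frac32\mathrm{DTC}(\nu)$ is a bounded submartingale. By optional stopping and (1), the output satisfies $\mathbb E\nu=\mu$ and
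$$\mathbb E\,\mathrm{KL}(\nu\|\mu)=H(\mu)-\mathbb EH(\nu)\le\tfrac32\mathrm{DTC}(\mu).\qquad\square$$

We will also need that a little information cannot move a mixing distribution far, and that a few components suffice. The first statement follows the arguments of Gromov and Milman [GM83] and is a transportation inequality in the sense of Marton [Mar96]. The second is a form of Wyner's covering lemma [Wyn75]. Both are proved in the appendix.

**Lemma 9.** If $\nu$ is mixing, then $W(\rho,\nu)\le4\sqrt B\,(\mathrm{KL}(\rho\|\nu)+3)$ for every $\rho$.

**Lemma 10.** Let $\nu_1,\dots,\nu_M$ be independent copies of a random distribution $\nu$ with $\mathbb E\nu=\mu$ and $\mathbb E\,\mathrm{KL}(\nu\|\mu)\le K$. For every $L>1$,
$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_y\nu_y,\ \mu\Big)\le\frac{K+1}{\ln L}+\frac12\sqrt{\frac LM}.$$

## 3 Learning Distributions with Bounded Memory

We now prove Theorem 5. The algorithm repeatedly shortens the string by a factor of $B$. It is essential that the number of components in Lemma 10 does not depend on the alphabet, so that the alphabet does not grow from one level to the next.

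### 3.1 The algorithm

Set
$$\delta=\frac{\epsilon}{12\log_2n},\qquad B=\lceil(16\kappa/\delta)^2\rceil,\qquad L=e^{4B\kappa/\delta},\qquad M=\lceil L/\delta^2\rceil.$$
Let $U$ be an alphabet of size $\max(M,|\Sigma|)$, let $N=|U|^B$, and let $m=\lceil N/\delta^2\rceil$. Write $n_j=\lceil n/B^j\rceil$, and let $D$ be the least $j$ with $n_j\le B$.

We construct randomized encoders $X=X^0\to X^1\to\dots\to X^D$, where $X^j$ has length $n_j$, together with decoders $G_j$ from level $j+1$ to level $j$.

> **Algorithm 2: Multiscale Learning**
>
> For $j=0,\dots,D-1$, draw $m$ fresh samples from $P$ and encode them to level $j$. Divide the positions of level $j$ into consecutive blocks of $B$, the last possibly shorter. For each block $a$:
>
> 1. Compute the empirical distribution $\hat\mu_a$ of the block.
> 2. Obtain $\nu_{a,1},\dots,\nu_{a,M}$ from independent runs of Component$(\hat\mu_a)$.
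> 3. Let the encoder replace a block value $c$ by a label $y\in[M]$, with probability proportional to $\nu_{a,y}(c)$. If these all vanish, it uses $y=1$.
> 4. Let the decoder $G_j$ replace the label $y$ by a sample from $\nu_{a,y}$.
>
> Let $\hat P_D$ be the empirical distribution of $m$ fresh samples encoded to level $D$. Output the sampler $Q=G_0G_1\cdots G_{D-1}\hat P_D$.

Different blocks are encoded and decoded with independent randomness.

### 3.2 The error of one level

Given the encoders, let $P_j$ be the true distribution of $X^j$. Its symbols are computed from consecutive disjoint intervals of $X$, with independent randomness. By data processing, $P_j$ has memory at most $\kappa$, whatever the encoders are.

Fix a level $j<D$. Let $\mu_a$ be the true distribution of block $a$, and put
$$\tau_a=\mathrm{TV}\Big(\mu_a,\frac1M\sum_y\nu_{a,y}\Big).$$

**Lemma 11.** Conditionally on the earlier levels, $\mathbb E\tau_a\le2\delta$.

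*Proof.* The empirical distribution satisfies $\mathbb E\chi^2(\hat\mu_a\|\mu_a)\le N/m\le\delta^2$. Hence $\mathbb E\,\mathrm{TV}(\hat\mu_a,\mu_a)\le\delta/2$, and
$$\mathbb EH(\hat\mu_a)=H(\mu_a)-\mathbb E\,\mathrm{KL}(\hat\mu_a\|\mu_a)\ge H(\mu_a)-1.$$
On a block of length $b$ we have $\mathrm{DTC}=\sum_iH(u_{-i})-(b-1)H(u)$. By concavity, the expected empirical entropy of $u_{-i}$ is at most the true one. With (1), this gives
$$\mathbb E\,\mathrm{DTC}(\hat\mu_a)\le\mathrm{DTC}(\mu_a)+B\le2B\kappa.$$
Apply Theorem 8 and Lemma 10 to $\hat\mu_a$, and average over the samples. We obtain
$$\mathbb E\tau_a\le\frac\delta2+\frac{3B\kappa+1}{\ln L}+\frac\delta2\le2\delta.\qquad\square$$

**Lemma 12.** $W(P_j,G_jP_{j+1})\le\delta Bn_{j+1}+2B\sum_a\tau_a$.

*Proof.* Let $c=(c_a)$ be the blocks of $X^j$, and let $y=(y_a)=X^{j+1}$ be their labels. Given $y$, the decoder produces the product distribution $\bigotimes_a\nu_{a,y_a}$. We couple its output to $c$ one block at a time. Writing $R_a=(y_{-a},c_{<a})$, this gives
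$$W(P_j,G_jP_{j+1})\le\sum_a\mathbb E\,W\big(\mathrm{Law}(c_a\mid y_a,R_a),\ \nu_{a,y_a}\big).\tag{3}$$

If $c_a$ were drawn from $\frac1M\sum_y\nu_{a,y}$, its distribution given its label would be exactly $\nu_{a,y_a}$. By (F1), we can therefore construct $c'_a$ from $(c_a,y_a)$ and fresh randomness so that $c'_a\sim\nu_{a,y_a}$ given $y_a$, and $\mathbb P[c_a'\ne c_a]\le2\tau_a$. Then
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(c'_a\mid y_a,R_a)\,\big\|\,\nu_{a,y_a}\big)=I(c'_a;R_a\mid y_a)\le I(c_a;R_a\mid y_a)=:I_a.$$
By Lemma 9, term $a$ of (3) is at most $2B\tau_a+4\sqrt B(I_a+3)$.

It remains to sum the $I_a$. The blocks are encoded independently, so $H(y\mid c)=\sum_aH(y_a\mid c_a)$. Hence
$$\begin{aligned}\sum_aI_a&=\sum_aH(c_a\mid y_a)-H(c\mid y)\\&=\Big(\sum_aH(c_a)-H(c)\Big)-\Big(\sum_aH(y_a)-H(y)\Big)\\&\le\sum_aI(c_a;c_{<a})\le\kappa\, n_{j+1}.\end{aligned}$$
Finally, $4\sqrt B(\kappa+3)\le16\kappa\sqrt B\le\delta B$. $\square$

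*Proof of Theorem 5.* Under $G_0\cdots G_{j-1}$, each symbol of level $j$ is expanded independently into at most $B^j$ output symbols. This map therefore increases $W$ by a factor of at most $B^j$. By the triangle inequality,
$$W(P,Q)\le\sum_{j<D}B^j\,W(P_j,G_jP_{j+1})+n\,\mathrm{TV}(P_D,\hat P_D).$$
For $j<D$ we have $B^{j+1}<n$, and so $B^{j+1}n_{j+1}\le2n$. By Lemmas 11 and 12, each term of the sum has expectation at most $10\delta n$. The last term has expectation at most $\delta n$, since $P_D$ is supported on at most $N$ points. As $D\le\log_2n$, the total is at most $\frac{11}{12}\epsilon n$.

Theorem 8 bounds the expected total number of updates by $\mathrm{poly}(n,N)$. If that bound is exceeded by a factor of $12/\epsilon$, we stop and output an arbitrary sampler. This adds at most $\epsilon n/12$ to the expected error. Each update adds only $O(\log N)$ bits to the entries of an unnormalized table, so the running time is $\mathrm{poly}(n,N,1/\epsilon)$. The theorem follows from
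$$\ln N=O\big(B^2\kappa/\delta+B\log|\Sigma|\big)=O\big((\kappa/\delta)^5\log|\Sigma|\big).\qquad\square$$

## 4 Learning HMMs with Few States in Polynomial Time

Algorithm 2 pays for every scale, and so it needs accuracy $\epsilon/\log n$ at each one. To prove Theorem 4, we show that $O(k)$ levels suffice if the blocks are adapted to the model. We then show that suitable blocks can be found from marginals of bounded order.

### 4.1 Eliminating the hidden states

**Definition 13.** A *plan* is a rooted tree whose nodes are intervals, in which the children of each internal node partition it. Every node $J$ carries a set $T_J\subseteq J$, subject to two conditions.

1. If $J$ has parent $J^+$, then $T_{J^+}\cap J\subseteq T_J$.
2. Each leaf is either a singleton with $T_J=J$, or has $T_J=\emptyset$. In the second case it is *discarded*.

The *width* of the plan is $\max_J|T_J|$. Its *cost* is
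$$\sum_{J\text{ discarded}}|J|\ +\sum_{J\ne\text{root}}|J|\sqrt{I\big(X_{T_J};X_{-J}\mid X_{T_{J^+}}\big)}.\tag{4}$$

A plan with root $[n]$ describes a sampler. Going down the tree, draw $X_{T_J}$ from its conditional distribution given $X_{T_{J^+}}$, where $T_{J^+}=\emptyset$ at the root. Fill the discarded leaves with a fixed symbol. No hidden state appears in this description.

**Theorem 14.** Every HMM with $k$ states has a plan with root $[n]$, height at most $2k$, width at most $t=(k/\epsilon)^{O(k)}$ and cost at most $\epsilon n/4$.

The construction is in the spirit of Simon's factorization forests [Sim90]. It also uses the pinning argument of [Mon08, RT12]. In this section we set
$$\gamma=\frac{\epsilon}{4k},\qquad L=\lceil4/\gamma\rceil,\qquad\delta=\frac{\gamma^2}{12},\qquad\eta=\frac{\delta^4}{3k^3},\qquad K=\Big\lceil\frac{\ln(2/\eta)}{\eta}\Big\rceil.$$

For $a<b$, let $A_{a,b}:L^2(Z_b)\to L^2(Z_a)$ be the operator $f\mapsto\mathbb E[f(Z_b)\mid Z_a]$. It has norm $1$ and rank at most $k$, and $A_{a,b}=A_{a,i}A_{i,b}$ for $a<i<b$. Let $v_r(a,b)$ be the product of its $r$ largest singular values, padded with zeros if necessary. This is the norm of the $r$th exterior power, so
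$$v_r(a,b)\le v_r(a,i)\,v_r(i,b).$$

Call $(a,b]$ *$r$-rigid* if $v_r(a,b)\ge1-\eta$. Every interval is $1$-rigid and none is $(k+1)$-rigid. A nonempty subinterval of an $r$-rigid interval is $r$-rigid.

**Lemma 15.** Let $(a,b]$ be $r$-rigid. Let $(i,j]\subseteq(a,b]$ be a union of $K$ consecutive nonempty intervals, none of which is $(r+1)$-rigid. Then $I(Z_i;Z_j\mid Z_a)\le\delta$.

*Proof.* We have $v_{r+1}(i,j)\le(1-\eta)^K\le\eta/2$ and $v_r(i,j)\ge1/2$. So the singular values of $A_{i,j}$ after the $r$th are at most $\eta$. The first $r$ singular values of $A_{a,j}$ are at least $1-\eta$. Thus the Frobenius norms satisfy
$$\|A_{i,j}\|_F^2-\|A_{a,j}\|_F^2\le r+k\eta^2-r(1-\eta)^2\le3k\eta.$$
Let $p=\mathrm{Law}(Z_j\mid Z_i)$ and $p'=\mathrm{Law}(Z_j\mid Z_a)=\mathbb E[p\mid Z_a]$. The left side equals
$$\sum_z\frac{\mathbb E\,p(z)^2-\mathbb E\,p'(z)^2}{\mathbb P[Z_j=z]}=\mathbb E\sum_z\frac{(p(z)-p'(z))^2}{\mathbb P[Z_j=z]}\ge\mathbb E\|p-p'\|_1^2,$$
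where $z$ ranges over the support of $Z_j$. By the Markov property and (F2),
$$I(Z_i;Z_j\mid Z_a)=\mathbb E[H(p')-H(p)]\le k^{1/2}(3k\eta)^{1/4}=\delta.\qquad\square$$

*Proof of Theorem 14.* Let $s=2KL\lceil2+\ln k/\delta\rceil$. We prove the following by downward induction on $r$.

> Every $r$-rigid interval $J=(a,b]$ is the root of a plan of height at most $2(k+1-r)$, width at most $s^{k+1-r}$ and cost at most $(k+1-r)\gamma|J|$.

The case $r=k+1$ is vacuous, and the case $r=1$ gives the theorem with $t=s^k$.

*Cutting the interval.* Going from left to right, cut $J$ into *pieces*, each a shortest nonempty interval that is not $(r+1)$-rigid. The last piece may instead be an $(r+1)$-rigid remainder. Each piece is the union of at most two *atoms*, where an atom is an $(r+1)$-rigid interval or a singleton. A rigid atom has a plan by induction, and a singleton has a plan consisting of one leaf, of cost zero.

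Collect the pieces into consecutive *bundles* of $K$, the last possibly smaller. Lemma 15 applies to every bundle except perhaps the last. Number the bundles in order. By averaging, there is a residue $\rho$ modulo $L$ such that the bundles numbered $\rho$ or $\rho+1$ modulo $L$ have total length at most $2|J|/L$.

Cut $J$ after every bundle numbered $\rho$ modulo $L$, and call the resulting intervals *groups*. Each group other than the first and last consists of $L$ full bundles. Call its first and last bundles its *buffers*.

*The tree.* The children of $J$ are the groups. The children of a group $g$ are its buffers, which are discarded leaves, and its remaining atoms, with their plans. Let $T_g$ be the union of the sets carried by these atoms. Then $|T_g|\le2KLs^{k-r}$, and the information term in (4) vanishes for every child of $g$.

To define $T_J$, start with the union of the sets of the first and last groups. As long as some group has
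$$I(X_{T_g};Z_a\mid X_{T_J})>\delta,$$
add $T_g$ to $T_J$. Each addition lowers $H(Z_a\mid X_{T_J})$ by more than $\delta$, so there are at most $\ln k/\delta$ additions. Hence $|T_J|\le s^{k+1-r}$, and both conditions of Definition 13 hold.

*The cost.* A group whose set was included in $T_J$ has information term zero. Any other group $g$ is disjoint from $T_J$ and has two buffers, say $(i,i']$ and $(j,j']$, with $T_g\subseteq(i',j]$. By the chain rule, data processing and Lemma 15,
$$\begin{aligned}I(X_{T_g};X_{-g}\mid Z_a)&\le I(X_{\le i};X_{T_g}\mid Z_a)+I(X_{\le i},X_{T_g};X_{>j'}\mid Z_a)\\&\le I(Z_i;Z_{i'}\mid Z_a)+I(Z_j;Z_{j'}\mid Z_a)\le2\delta.\end{aligned}$$
Since $X_{T_J}$ is part of $X_{-g}$, it follows that
$$I(X_{T_g};X_{-g}\mid X_{T_J})\le I(X_{T_g};Z_a\mid X_{T_J})+I(X_{T_g};X_{-g}\mid Z_a,X_{T_J})\le3\delta.$$
The two new levels therefore cost at most $(2/L+\sqrt{3\delta})|J|\le\gamma|J|$. The plans of the atoms cost at most $(k-r)\gamma|J|$ in total. This completes the induction. $\square$

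### 4.2 Testing a plan against small sets

We cannot expect to compute (4), because $X_{T_J}$ may depend on $X_{-J}$ through a long parity. We therefore test only against small sets. Put
$$h=2k+1,\qquad \ell=\lceil256\,h^2t\ln k/\epsilon^2\rceil.$$
Define the *visible cost* of a plan by replacing the mutual information in (4) with
$$\iota_J=\max\big\{I(X_{T_J};X_S\mid X_{T_{J^+}}):\ S\subseteq[n]\setminus J,\ |S|\le t\ell\big\}.$$
At the root we set $\iota_J=0$. The visible cost is at most the cost.

We will show that every plan of small visible cost gives a good sampler. The tool is a weighted version of the short-memory argument of [SKLV18], in which the heaviest variables are revealed first.

**Lemma 16.** Let $X$ be drawn from an HMM with $k$ states. Give the elements of $V\subseteq[n]$ weights $w_v\ge1$, and order them by nonincreasing weight. Let $V_v$ be the set of predecessors of $v$ in this order. Then there are sets $S_v\subseteq V_v$ with $|S_v|\le\ell$ such that
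$$\sum_vw_v\,I(X_v;X_{V_v}\mid X_{S_v})\le\frac{16\ln k}{\ell}\sum_vw_v.$$

*Proof.* For $r\ge0$, let $F_r=\{v:w_v\ge2^r\}$, which is an initial segment of the order. If it is nonempty, partition $[n]$ into $\lceil|F_r|/\ell\rceil$ intervals, each containing at most $\ell$ elements of $F_r$. For $v\in F_r\setminus F_{r+1}$, let $S_v$ consist of the predecessors of $v$ in its own interval.

If there is only one interval, then $S_v=V_v$ and these $v$ contribute nothing. Otherwise there are at most $2|F_r|/\ell$ intervals. For $v$ in the interval $(a,b]$,
$$I(X_v;X_{V_v}\mid X_{S_v})\le I(X_v;Z_a,Z_b\mid X_{S_v}).$$
By the chain rule over $F_r\cap(a,b]$, the right sides sum to at most $2\ln k$. The weighted total is therefore at most
$$\sum_r2^{r+1}\cdot\frac{2|F_r|}{\ell}\cdot2\ln k.$$
The lemma follows since $\sum_r2^r|F_r|\le2\sum_vw_v$. $\square$

**Lemma 17.** Consider any plan with root $[n]$, height at most $2k$ and width at most $t$. Let $\hat P$ be a distribution whose marginals on at most $2t$ positions are within total variation distance $\zeta$ of those of $P$. Let $Q$ be the distribution of the plan's sampler when it uses the conditional distributions of $\hat P$, chosen arbitrarily where they are undefined. Then
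$$W(P,Q)\le\text{visible cost}+\epsilon n/4+2\zeta hn.$$

*Proof.* Let $N_J=T_J\setminus T_{J^+}$ be the set of positions drawn at node $J$. By Definition 13, these sets partition the positions that are not discarded. Also $\sum_J|J|\le hn$.

Order the nodes by nonincreasing length, with parents before children. Let $V_J$ be the union of the sets $N_{J'}$ over earlier nodes $J'$. An earlier node that meets $J$ is an ancestor of $J$, so condition 1 of Definition 13 gives
$$T_{J^+}\subseteq V_J\subseteq T_{J^+}\cup([n]\setminus J).\tag{5}$$

Generate $X\sim P$ and $X'\sim Q$ together in this order. At node $J$, draw $X_{N_J}$ from $P(\cdot\mid X_{V_J})$ and $X'_{N_J}$ from $\hat P(\cdot\mid X'_{T_{J^+}})$, using an optimal coupling. The discarded positions of $X$ are drawn last.

Say that $J$ *fails* if $X$ and $X'$ agree on $T_{J^+}$ but not on $N_J$. By Pinsker's inequality and (F1),
$$\mathbb P[J\text{ fails}]\le\sqrt{I(X_{N_J};X_{V_J}\mid X_{T_{J^+}})}+2\zeta.\tag{6}$$
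If position $i$ is not discarded and no node containing it fails, then $X_i=X'_i$, by induction down the path to $i$. Hence
$$W(P,Q)\le\sum_{J\text{ discarded}}|J|+\sum_J|J|\,\mathbb P[J\text{ fails}].\tag{7}$$

Apply Lemma 16 with $w_v=|J|$ for $v\in N_J$, ordering the positions consistently with the nodes. The total weight is at most $thn$. Put
$$S_J=V_J\cap\bigcup_{v\in N_J}S_v,\qquad e_J=H(X_{N_J}\mid X_{S_J})-H(X_{N_J}\mid X_{V_J}).$$
Then $|S_J|\le t\ell$. By the chain rule, $e_J\le\sum_{v\in N_J}I(X_v;X_{V_v}\mid X_{S_v})$. Cauchy–Schwarz now gives
$$\sum_J|J|\sqrt{e_J}\le\sqrt{hn\cdot\frac{16\ln k}{\ell}\,thn}\le\frac{\epsilon n}4.$$
By (5), the set $S_J\setminus T_{J^+}$ lies outside $J$, so it is allowed in the definition of $\iota_J$. Therefore
$$\begin{aligned}I(X_{N_J};X_{V_J}\mid X_{T_{J^+}})&=I(X_{N_J};X_{S_J}\mid X_{T_{J^+}})+H(X_{N_J}\mid X_{S_J\cup T_{J^+}})-H(X_{N_J}\mid X_{V_J})\\&\le\iota_J+e_J.\end{aligned}$$
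Substituting this into (6) and (7) proves the lemma. $\square$

### 4.3 Finding a plan

> **Algorithm 3: Plan Search**
>
> 1. Draw samples from $P$, and let $\hat P$ be their empirical distribution.
> 2. Among plans with root $[n]$, height at most $2k$ and width at most $t$, find one whose visible cost under $\hat P$ is least.
> 3. Output its sampler, using the conditional distributions of $\hat P$.

*Proof of Theorem 4.* Let
$$C_0=t\ell+2t=(k/\epsilon)^{O(k)},\qquad \theta=\frac{\epsilon}{32h},\qquad\zeta=\frac{\theta^4}{32|\Sigma|^{C_0}}.$$
By Hoeffding's inequality and a union bound, $|\Sigma|^{O(C_0)}\log n$ samples ensure that, with probability at least $1-\epsilon/4$, all marginals on at most $C_0$ positions are correct within $\zeta$ in total variation. Assume that this holds.

Each conditional mutual information in the definition of $\iota_J$ is a signed sum of four entropies of such marginals. By (F2), its error is at most $4\sqrt{2|\Sigma|^{C_0}\zeta}=\theta^2$. So the visible cost of every plan under consideration is estimated within $\theta hn=\epsilon n/32$.

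By Theorem 14, the chosen plan has true visible cost at most $\epsilon n/4+\epsilon n/16$. By Lemma 17,
$$W(P,Q)\le\Big(\frac14+\frac1{16}+\frac14+\frac1{16}\Big)\epsilon n.$$
The event that the estimates are inaccurate adds at most $\epsilon n/4$ to the expectation, so $\mathbb EW(P,Q)\le\epsilon n$.

It remains to implement step 2, which we do by dynamic programming. For an interval $J$ and $T\subseteq J$ with $|T|\le t$, let $\mathrm{OPT}_d(J,T)$ be the least estimated visible cost of a plan of height at most $d$ and width at most $t$ whose root is $J$ and carries $T$.

The value $\mathrm{OPT}_0(J,T)$ is $0$ if $J=T$ is a singleton, $|J|$ if $T=\emptyset$, and infinite otherwise. For $d\ge1$, assign to each subinterval $J'\subseteq J$ the price
$$\min_{T\cap J'\subseteq T'\subseteq J',\ |T'|\le t}\Big(|J'|\sqrt{\hat\iota(J',T',T)}+\mathrm{OPT}_{d-1}(J',T')\Big).$$
Here $\hat\iota(J',T',T)$ is the estimate of $\iota_{J'}$ when $J'$ carries $T'$ and its parent carries $T$. It is computed by enumerating the sets $S$. Then $\mathrm{OPT}_d(J,T)$ is the smaller of $\mathrm{OPT}_0(J,T)$ and the least total price of a partition of $J$ into intervals, which is a shortest path computation.

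There are $n^{O(t)}$ pairs $(J,T)$, so the total time is $(n|\Sigma|)^{O(C_0)}$. $\square$

## 5 The Computational Hardness of Fully Polynomial Learning

Neither algorithm is polynomial in $n$, $k$ and $1/\epsilon$ together. We show that this is unavoidable under the following assumption about Goldreich's generator [Gol00], which is used for hardness of learning in [DV21].

**Assumption 18.** For every $s>1$ there are an integer $t$ and a predicate $\phi:\{0,1\}^t\to\{0,1\}$ with the following property. Draw $x\in\{0,1\}^R$ uniformly, and draw $R^s$ independent uniform $t$-tuples $S$ of distinct indices. No polynomial-time algorithm distinguishes the pairs $(S,\phi(x_S))$ from pairs with independent uniform labels with advantage $1/3$ for all large $R$.

**Theorem 19.** Under Assumption 18, there are no function $f$ and constant $c$ such that binary HMMs with $k$ states can be learned to sample with error $\epsilon n$ in time $f(\epsilon)(nk)^c$.

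Encoding constraints in an automaton follows [SKLV18, DV21]. To turn a sampler into a distinguisher we make the support polynomially small, as in [MMS21].

*Proof.* Suppose that such a learner exists, with $c\ge1$, and take $t,\phi$ for $s=2c+1$. Let $N$ be the largest power of two with $tN\le R$, and fix $t$ disjoint sets of $N$ indices. Keep only the tuples whose $i$th index lies in the $i$th set for every $i$. With high probability a constant fraction of the tuples remain.

Encode each index by its Hadamard codeword of length $N$, and the label by $N$ copies of itself. This gives a code with $2N^t$ words, length $n=(t+1)N$ and minimum distance $N/2$.

With random labels, the encoded pairs are independent samples from the uniform distribution $P_0$ on the code. With labels $\phi(x_S)$, they are independent samples from a distribution $P_x$ with $\mathrm{TV}(P_x,P_0)=1/2$. Both are HMMs with $k=O(2^tN)$ states, since it suffices to remember the current index and the bits of $x$ read so far.

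Run the learner with $\epsilon=1/(400(t+1))$. It needs $O(N^{2c})$ samples, which we have. With probability at least $0.9$, its output $Q$ is within earthmover distance $N/40$ of the source. Decoding to the nearest codeword corrects fewer than $N/4$ errors, so the decoded output of $Q$ is then within total variation distance $0.1$ of the source.

Draw and decode $N^{t+1}$ samples from $Q$, which takes polynomial time. With high probability their empirical distribution is within $0.1+o(1)$ of $P_0$ in the first case, and at least $0.4-o(1)$ from $P_0$ in the second. This distinguishes the two cases with advantage $0.8-o(1)$. $\square$

## A Transportation and Covering

*Proof of Lemma 9.* Let $f$ be $1$-Lipschitz for the Hamming distance, with median $0$ under $\nu$. Then $|f|\le B$. Put
$$\lambda=\frac1{4\sqrt B},\qquad g=e^{\lambda f/2},\qquad\Lambda=\mathbb E_\nu g^2.$$

When one coordinate varies and the others are fixed, the range of $g$ has length at most $(e^{\lambda/2}-1)\min g\le\lambda\min g$, where the minimum is over that coordinate. Hence $\mathrm{Var}(g\mid u_{-i})\le\frac{\lambda^2}4\mathbb E[g^2\mid u_{-i}]$, and so $4\mathcal E_\nu(g)\le\Lambda/16$. Since $\nu$ is mixing and $\|g\|_\infty^2\le e^B$,
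$$\mathrm{Var}_\nu(g)\le\Lambda/16+1/4.$$

The function $(g-1)_+$ vanishes with probability at least $1/2$. By Cauchy–Schwarz, its second moment is at most twice its variance, and therefore at most $2\mathrm{Var}_\nu(g)$. Using $g^2\le2+2(g-1)_+^2$, we get
$$\Lambda\le2+4\mathrm{Var}_\nu(g)\le3+\Lambda/4.$$
Thus $\mathbb E_\nu e^{\lambda f}\le4$, and the same holds for $-f$.

The variational formula for relative entropy gives $\lambda\mathbb E_\rho f\le\mathrm{KL}(\rho\|\nu)+\ln4$. Jensen's inequality gives $-\lambda\mathbb E_\nu f\le\ln4$. Adding these,
$$\mathbb E_\rho f-\mathbb E_\nu f\le4\sqrt B\,(\mathrm{KL}(\rho\|\nu)+3).$$
The lemma follows from Kantorovich duality. $\square$

*Proof of Lemma 10.* Draw $\nu$, then draw $u\sim\nu$, and let $\xi=\ln(\nu(u)/\mu(u))$. We have $\mathbb E\xi\le K$. The negative part of $\xi$ has mean at most $1$, since $\nu\ln(\mu/\nu)\le\mu$ pointwise. By Markov's inequality,
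$$\mathbb P[\xi>\ln L]\le\frac{K+1}{\ln L}.$$

Let $\nu'(u)=\nu(u)\mathbf 1\{\nu(u)\le L\mu(u)\}$. The expected mass removed from $\nu$ is the probability above. Moreover $\mathbb E\,\nu'(u)^2\le L\mu(u)^2$, so
$$\mathbb E\Big\|\frac1M\sum_y\nu'_y-\mathbb E\nu'\Big\|_1\le\sum_u\sqrt{\frac{L\mu(u)^2}{M}}=\sqrt{\frac LM}.$$
Restoring the removed mass to both terms adds at most $2(K+1)/\ln L$ in expectation. Dividing by two gives the bound on total variation. $\square$
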